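\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Central Limit Theorems\\[3pt]
for Matrix Autoregressive Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\smallskip
\noindent
Time series indexed by two classifications are often described by the bilinear
matrix autoregression of Chen, Xiao and Yang. Inference for this model rests on
their central limit theorems for the projection, least squares and maximum
likelihood estimators. In this paper we prove all three by one short argument.
The Kronecker product and the norm constraint that identifies its factors are
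both quadratic, so their increments are given exactly by their derivatives at the
midpoint. This yields the consistency of the factors, and it turns the gradient
condition into an exact linear equation for the estimation error. No preliminary
rate of convergence, remainder estimate or general theory of extremum estimators
is needed. The efficiency comparison of least squares and maximum likelihood
follows in a few lines.

\section{Introduction}

Data such as a set of economic indicators recorded for a set of countries form a
sequence of matrices, and a growing literature models them in that form
\citep[see][for a review]{tsay}. The basic autoregression is the MAR(1) model of
\citet{cxy},
\[
  X_t=AX_{t-1}B'+E_t .
\]
The main theoretical result of that paper is the asymptotic normality of three
estimators of $(A,B)$, based on projection, least squares and likelihood
(Theorems~2--4 there; we use the numbering of the arXiv version). The difficulty
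is that the criteria are not convex, the parameter space is not compact, and the
information matrix is singular because $A$ and $B$ can be rescaled against each
other.

Existing proofs of such results take one of two routes. The first is to establish
the rate $T^{-1/2}$, and then use it to discard remainders in the gradient
condition. \citet{cxy} obtain the rate for least squares from uniform convergence
on shrinking balls and convexity (their Lemma~8). For the likelihood they give a
second and longer argument, which includes a Taylor expansion of the log
determinant. \citet{lixiao} extend the theorems to tensors. \citet{hrw} extend the
likelihood theorem to cover the covariance estimators, again by way of a rate
lemma.

The second route regards the estimator as a minimum distance fit to the
unrestricted vector autoregression. \citet{sluis} takes this view of the Gaussian
likelihood under Kronecker restrictions, and \citet{wzl} treat low-rank tensor
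autoregressions by invoking the theory of overparameterized models of
\citet{shapiro}. One can also apply the classical minimum distance theorem
\citep[Section~3]{nm}. That theorem presupposes consistency and a Jacobian of full
rank. For MAR(1) one would therefore have to prove consistency separately, choose
local coordinates on the sphere $\|A\|_F=1$, and convert the limiting covariance
back to the original coordinates.

In this paper we give a direct proof. Let $(\hat A,\hat B)$ be an estimator with
$\|\hat A\|_F=\|A\|_F$, and let $(\bar A,\bar B)$ be the midpoint of
$(\hat A,\hat B)$ and $(A,B)$. Then
\[
  \hat B\otimes\hat A-B\otimes A
  =\bar B\otimes(\hat A-A)+(\hat B-B)\otimes\bar A,
  \qquad \tr[\bar A'(\hat A-A)]=0 .
\]
The second identity makes the two terms in the first orthogonal, so that
Pythagoras' theorem carries consistency from the product to its factors. The
first identity linearizes the gradient condition without error, and the second
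supplies the one equation that this singular system lacks. Slutsky's theorem then
gives the limit laws, for the three estimators at once. Both rate arguments of the
first route disappear, as do the coordinates and general theorems of the second.

Several ingredients are borrowed. The decomposition \eqref{eq:dec} below is
classical, and \citet{cxy} use it for the likelihood. The eigenvalue sum in
\eqref{eq:q3} is the loss function of \citet{js}. Substituting a mean value
expansion into the gradient condition is the usual device for minimum distance
estimators \citep{nm}. Our contribution is to apply the midpoint identity to the
product and the normalization together, and to see that this settles
identification, consistency of the factors and linearization. The theorems
themselves are due to \citet{cxy}.

Section~\ref{sec:model} states the model and Section~\ref{sec:est} puts the
estimators in a common form. The theorems are given in Section~\ref{sec:asy}, and
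Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{The Matrix Autoregressive Model}
\label{sec:model}

Let $X_t$ and $E_t$ be $m\times n$, and let $A$ and $B$ be $m\times m$ and
$n\times n$. With $x_t:=\vect(X_t)$ and $e_t:=\vect(E_t)$, the model reads
\[
  x_t=\Phi x_{t-1}+e_t,\qquad \Phi:=B\otimes A .
\]
We write $\rho(\cdot)$ for the spectral radius and assume the following
throughout.

\medskip\noindent
{\bf Condition C.} The $e_t$ are iid with mean zero and finite, nonsingular
covariance matrix $\Sigma$. The coefficients satisfy $\rho(A)\rho(B)<1$,
$\|A\|_F=1$ and $B\neq0$.
\medskip

Since $\rho(\Phi)=\rho(A)\rho(B)<1$, there is a causal stationary solution
$x_t=\sum_{k\ge0}\Phi^ke_{t-k}$, which we observe for $1\le t\le T$. Its
covariance matrix $\Gamma_0:=\E(x_tx_t')\ge\Sigma$ is positive definite. For the
likelihood estimator, and only there, we also assume that
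\begin{equation}
  \label{eq:sep}
  \Sigma=\Sigma_c\otimes\Sigma_r,
\end{equation}
where $\Sigma_r$ and $\Sigma_c$ are positive definite of orders $m$ and $n$.
Normality is never assumed.

\section{Estimation}
\label{sec:est}

Let $N:=T-1$, and let sums over $t$ run from $2$ to $T$. Define
\[
  \hat\Gamma:=\frac1N\sum_t x_{t-1}x_{t-1}',\qquad
  S(\Psi):=\frac1N\sum_t(x_t-\Psi x_{t-1})(x_t-\Psi x_{t-1})'.
\]
Let $\hat\Phi:=(N^{-1}\sum_t x_tx_{t-1}')\hat\Gamma^{-1}$ be the unrestricted
least squares estimator, and put $\hat S:=S(\hat\Phi)$. With probability one,
$\hat\Gamma$ and $\hat S$ are positive definite for all large $T$
(Section~\ref{sec:basics}), and we consider only such $T$. The unrestricted
residuals are orthogonal to the regressors, so
\begin{equation}
  \label{eq:dec}
  S(\Psi)=\hat S+(\hat\Phi-\Psi)\hat\Gamma(\hat\Phi-\Psi)'.
\end{equation}
Write $\phi,\hat\phi,\psi$ for the vectorizations of $\Phi,\hat\Phi,\Psi$, and
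$\|y\|_M^2:=y'My$. For positive definite $\Omega$, \eqref{eq:dec} gives
\begin{equation}
  \label{eq:tr}
  \tr[\Omega S(\Psi)]=\tr(\Omega\hat S)
  +\|\hat\phi-\psi\|^2_{\hat\Gamma\otimes\Omega}.
\end{equation}
In the three problems below, $\Psi$ ranges over the products $D\otimes C$, where
$C$ is $m\times m$ and $D$ is $n\times n$.

\subsection{Projection}
The estimator $(\hat A_1,\hat B_1)$ gives the Kronecker product nearest to
$\hat\Phi$. It minimizes
\[
  Q_1:=\|\hat\phi-\psi\|^2 .
\]

\subsection{Least squares}
The estimator $(\hat A_2,\hat B_2)$ minimizes
$\sum_t\|X_t-CX_{t-1}D'\|_F^2=N\tr S(\Psi)$. By \eqref{eq:tr}, it minimizes
\[
  Q_2:=\|\hat\phi-\psi\|^2_{\hat\Gamma\otimes I}.
\]

\subsection{Maximum likelihood under a separable covariance}
The Gaussian likelihood estimator $(\hat A_3,\hat B_3,\hat\Omega)$ minimizes
$-\log|\Omega|+\tr[\Omega S(\Psi)]$ jointly over $\Psi$ and the precision matrices
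$\Omega=\Omega_c\otimes\Omega_r$ with positive definite factors. Using
\eqref{eq:tr} and subtracting $\log|\hat S|+mn$, we see that it minimizes
\begin{equation}
  \label{eq:q3}
  Q_3:=\|\hat\phi-\psi\|^2_{\hat\Gamma\otimes\Omega}+\sum_{j=1}^{mn}g(\lambda_j),
  \qquad g(\lambda):=\lambda-1-\log\lambda,
\end{equation}
where the $\lambda_j$ are the eigenvalues of $\hat S^{1/2}\Omega\hat S^{1/2}$. The
function $g$ decreases strictly from $\infty$ to $0$ on $(0,1]$, and increases
strictly to $\infty$ on $[1,\infty)$.

\medskip\noindent
{\bf Remark.} The three minima are attained (Section~\ref{sec:basics}), and any
measurable choice of minimizer may be used. We scale the factors so that
$\|\hat A_i\|_F=1$. They are then determined by their product only up to a common
sign, which we fix by $\tr(\hat A_i'A)\ge0$. Such a convention is implicit in any
limit theorem for the separate factors. It does not affect their product.

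\section{Asymptotics and Efficiency}
\label{sec:asy}

We keep the notation of \citet{cxy} for the limiting covariances. Put
$\alpha:=\vect(A)$ and $\beta_1:=\vect(B)/\|B\|_F$. Let $\mathcal G$ be the
rearrangement of entries for which $\mathcal G(D\otimes C)=\vect(C)\vect(D)'$. Let
$\Xi_1$ be the covariance matrix of $\vect\mathcal G(Z)$, where $Z$ is an
$mn\times mn$ matrix with $\vect(Z)\sim N(0,\Gamma_0^{-1}\otimes\Sigma)$. Define
\[
  V_0:=\begin{pmatrix}\|B\|_F^{-1}\,\beta_1'\otimes(I-\alpha\alpha')\\
        I\otimes\alpha'\end{pmatrix},\qquad
  V_1:=I-(I-\beta_1\beta_1')\otimes(I-\alpha\alpha').
\]

\begin{theorem}
\label{thm:proj}
Under Condition~C,
\begin{gather*}
  \sqrt T\begin{pmatrix}\vect(\hat A_1-A)\\ \vect(\hat B_1-B)\end{pmatrix}
  \Rightarrow N(0,V_0\Xi_1V_0'),\\
  \sqrt T\,[\vect(\hat B_1)\otimes\vect(\hat A_1)-\vect(B)\otimes\vect(A)]
  \Rightarrow N(0,V_1\Xi_1V_1').
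\end{gather*}
\end{theorem}

The other two theorems list the entries of $B$ by rows. Put $\beta:=\vect(B')$ and
$\gamma:=(\alpha',0')'\in\mathbb R^{m^2+n^2}$, and define
\[
  V:=[\beta\otimes I_{m^2},\ I_{n^2}\otimes\alpha],\qquad
  W_t':=[(BX_t')\otimes I_m,\ I_n\otimes(AX_t)].
\]

\begin{theorem}
\label{thm:lse}
Under Condition~C, the matrix $H_2:=\E(W_tW_t')+\gamma\gamma'$ is nonsingular.
With $\Xi_2:=H_2^{-1}\E(W_t\Sigma W_t')H_2^{-1}$,
\begin{gather*}
  \sqrt T\begin{pmatrix}\vect(\hat A_2-A)\\ \vect(\hat B_2'-B')\end{pmatrix}
  \Rightarrow N(0,\Xi_2),\\
  \sqrt T\,[\vect(\hat B_2')\otimes\vect(\hat A_2)-\beta\otimes\alpha]
  \Rightarrow N(0,V\Xi_2V').
\end{gather*}
\end{theorem}

\begin{theorem}
\label{thm:mle}
Under Condition~C and \eqref{eq:sep}, the matrix
$H_3:=\E(W_t\Sigma^{-1}W_t')+\gamma\gamma'$ is nonsingular. With
$\Xi_3:=H_3^{-1}\E(W_t\Sigma^{-1}W_t')H_3^{-1}$,
\begin{gather*}
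  \sqrt T\begin{pmatrix}\vect(\hat A_3-A)\\ \vect(\hat B_3'-B')\end{pmatrix}
  \Rightarrow N(0,\Xi_3),\\
  \sqrt T\,[\vect(\hat B_3')\otimes\vect(\hat A_3)-\beta\otimes\alpha]
  \Rightarrow N(0,V\Xi_3V').
\end{gather*}
\end{theorem}

These are the conclusions of Theorems~2--4 of \citet{cxy}. Their hypotheses also
require $A$ and $B$ to be nonsingular and, for the last two theorems, $E_t$ to
have a density. Our proof uses neither requirement; for related relaxations see
\citet{lixiao} and \citet{hrw}. It also shows that the estimators converge almost
surely.

The efficiency comparison, Corollary~5 of \citet{cxy}, comes from the same
argument.

\begin{corollary}
\label{cor:eff}
Under the conditions of Theorem~\ref{thm:mle}, $\Xi_2-\Xi_3$ is positive
semi-definite.
\end{corollary}

The proof of this corollary in the arXiv version of \citet{cxy} uses the relation
$W_t'\gamma=0$, whereas in fact $W_t'\gamma=\vect(AX_tB')$. Our proof uses the
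null vector $(\alpha',-\beta')'$ of $W_t'$, and confirms the statement.

\section{Conclusion}
\label{sec:con}

The three central limit theorems for MAR(1) follow from one exact equation,
\eqref{eq:key}, with three choices of a weight matrix. Probability enters only
through the limits \eqref{eq:var} for the unrestricted autoregression. Global
optimality is used only to know that $Q_i$ tends to zero at the estimator and that
its gradient vanishes there. In particular, Theorem~\ref{thm:lse} holds for any
stationary point of the least squares criterion that fits at least as well as the
projection estimator, which is the usual starting value for the iterations. The
argument concerns fixed $m$ and $n$, and the exactness of the midpoint identity is
special to products of two factors.

\section*{Appendix: Proofs of the Theorems}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

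\subsection{Basics}
\label{sec:basics}

We use two classical limit theorems. By the ergodic theorem, the averages of an
integrable stationary ergodic sequence converge almost surely to its mean. By
\citet{bill} and the Cram\'er--Wold device, a stationary ergodic sequence of
martingale differences $\xi_t$ with finite covariance matrix $K$ satisfies
$N^{-1/2}\sum_t\xi_t\Rightarrow N(0,K)$. Any fixed measurable function of
$(e_t,e_{t-1},\dots)$ defines a stationary ergodic sequence.

\medskip\noindent
{\em The unrestricted estimator.} We need the standard limits
\begin{equation}
  \label{eq:var}
  (\hat\Gamma,\hat\Phi,\hat S)\to(\Gamma_0,\Phi,\Sigma)\ \text{ a.s.},\qquad
  \sqrt T(\hat\phi-\phi)\Rightarrow z\sim N(0,\Gamma_0^{-1}\otimes\Sigma).
\end{equation}
To verify them, write
$\hat\phi-\phi=(\hat\Gamma^{-1}\otimes I)N^{-1}\sum_t x_{t-1}\otimes e_t$. Since
$e_t$ is independent of the past, the vectors $x_{t-1}\otimes e_t$ are martingale
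differences with covariance matrix $\Gamma_0\otimes\Sigma$. The ergodic theorem
gives $\hat\Gamma\to\Gamma_0$, $\hat\Phi\to\Phi$ and $S(\Phi)\to\Sigma$, whence
$\hat S\to\Sigma$ by \eqref{eq:dec}. The martingale central limit theorem gives
the normal limit.

\medskip\noindent
{\em Existence of the estimators.} Scale the factors so that
$\|C\|_F=\|\Omega_r\|_F=1$. A bound on $Q_3$ confines $\Omega$ to a compact set of
positive definite matrices, by the shape of $g$. A bound on any $Q_i$ therefore
bounds $\psi$. Since $\|D\|_F=\|\psi\|$ and $\|\Omega_c\|_F=\|\Omega\|_F$, the
factors in a minimizing sequence converge along a subsequence. The limits of
$\Omega_r$ and $\Omega_c$ are positive definite, because they are positive
semi-definite and their Kronecker product is nonsingular. Hence the limit is a
minimizer.

\subsection{Proof of Theorems~\ref{thm:proj}, \ref{thm:lse} and \ref{thm:mle}}

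Put $\theta:=(\alpha',\beta')'$. Let $\Pi$ be the permutation matrix for which
$\vect(B\otimes A)=\Pi(\beta\otimes\alpha)$ identically in $(A,B)$. Since
$V(u',v')'=\beta\otimes u+v\otimes\alpha$, the Jacobian of
$\theta\mapsto\vect(B\otimes A)$ is $J:=\Pi V$. We denote the weight matrices of
the three criteria, and their positive definite population versions, by
\[
  (\hat M_1,\hat M_2,\hat M_3):=(I,\ \hat\Gamma\otimes I,\
  \hat\Gamma\otimes\hat\Omega),\qquad
  (M_1,M_2,M_3):=(I,\ \Gamma_0\otimes I,\ \Gamma_0\otimes\Sigma^{-1}).
\]
Fix $i\in\{1,2,3\}$. Let $\hat\theta=(\hat\alpha',\hat\beta')'$ be the $i$-th
estimator, $\hat\psi:=\Pi(\hat\beta\otimes\hat\alpha)$, and
$\bar\theta=(\bar\alpha',\bar\beta')':=(\hat\theta+\theta)/2$. A hat or a bar on
$V$, $J$ or $\gamma$ means evaluation at $\hat\theta$ or $\bar\theta$. Multiplying
out, we obtain the midpoint identities
\begin{gather}
  \hat\beta\otimes\hat\alpha-\beta\otimes\alpha
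  =\bar\beta\otimes(\hat\alpha-\alpha)+(\hat\beta-\beta)\otimes\bar\alpha
  =\bar V(\hat\theta-\theta),\label{eq:mid1}\\
  \bar\gamma'(\hat\theta-\theta)=\bar\alpha'(\hat\alpha-\alpha)
  =\tfrac12(\|\hat\alpha\|^2-\|\alpha\|^2)=0.\label{eq:mid2}
\end{gather}

\medskip\noindent
{\em Step 1: Consistency.} All limits in this step are almost sure. By
\eqref{eq:var}, $Q_i\to0$ at the true parameters; for $i=3$ these include
$\Omega=\Sigma^{-1}$, which is admissible by \eqref{eq:sep}. All terms of $Q_i$ are
nonnegative, so each of them tends to zero at the minimizer. For $i=3$ this forces
every eigenvalue of $\hat S^{1/2}\hat\Omega\hat S^{1/2}$ to tend to $1$, so that
$\hat\Omega\to\Sigma^{-1}$. In all three cases, then, $\hat M_i\to M_i$ and
$\|\hat\phi-\hat\psi\|_{\hat M_i}\to0$. Hence $\hat\psi\to\phi$.

By \eqref{eq:mid2}, the two summands in \eqref{eq:mid1} are orthogonal. Therefore
\[
  \|\bar\beta\|^2\|\hat\alpha-\alpha\|^2+\|\bar\alpha\|^2\|\hat\beta-\beta\|^2
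  =\|\hat\psi-\phi\|^2\to0 .
\]
The sign convention gives $\|\bar\alpha\|^2=(1+\hat\alpha'\alpha)/2\ge1/2$, so
$\hat\beta\to\beta$. Then $\bar\beta\to\beta\ne0$, so $\hat\alpha\to\alpha$.

\medskip\noindent
{\em Step 2: The limit law.} The normalization does not restrict the set of
Kronecker products. Thus $\hat\theta$ is an unconstrained minimizer of
$\|\hat\phi-\psi\|^2_{\hat M_i}$ over the factors, with $\hat M_i$ held fixed, and
$\hat J'\hat M_i(\hat\psi-\hat\phi)=0$. Substituting
$\hat\psi=\phi+\bar J(\hat\theta-\theta)$ from \eqref{eq:mid1}, and adding
$\bar\gamma$ times \eqref{eq:mid2}, we get the exact equation
\begin{equation}
  \label{eq:key}
  \bigl(\hat J'\hat M_i\bar J+\bar\gamma\bar\gamma'\bigr)(\hat\theta-\theta)
  =\hat J'\hat M_i(\hat\phi-\phi).
\end{equation}
By Step~1, the matrix on the left converges to $K_i:=J'M_iJ+\gamma\gamma'$. This
limit is positive definite. Indeed, if its quadratic form vanishes at $(u',v')'$,
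then $\alpha'u=0$ and
\[
  0=\|\beta\otimes u+v\otimes\alpha\|^2=\|\beta\|^2\|u\|^2+\|v\|^2,
\]
so $u=0$ and $v=0$. Now \eqref{eq:var} and Slutsky's theorem, applied to
\eqref{eq:key} and then to \eqref{eq:mid1}, give
\begin{equation}
  \label{eq:lim}
  \sqrt T(\hat\theta-\theta)\Rightarrow L_iz,\qquad
  \sqrt T(\hat\beta\otimes\hat\alpha-\beta\otimes\alpha)\Rightarrow VL_iz,
  \qquad L_i:=K_i^{-1}J'M_i .
\end{equation}

\medskip\noindent
{\em Step 3: The covariance matrices.} It remains to write \eqref{eq:lim} in the
notation of the theorems. For $w=(\vect(C)',\vect(D')')'$ we have
\[
  W_t'w=\vect(CX_tB'+AX_tD')=(B\otimes C+D\otimes A)x_t=(x_t'\otimes I)Jw .
\]
Hence $\E(W_tFW_t')=J'(\Gamma_0\otimes F)J$ for every fixed $mn\times mn$ matrix
$F$. It follows that $K_2=H_2$, $K_3=H_3$, and
\begin{align*}
  \Cov(J'M_2z)&=J'(\Gamma_0\otimes\Sigma)J=\E(W_t\Sigma W_t'),\\
  \Cov(J'M_3z)&=J'(\Gamma_0\otimes\Sigma^{-1})J=\E(W_t\Sigma^{-1}W_t').
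\end{align*}
Thus $\Cov(L_iz)=\Xi_i$ for $i=2,3$, which proves Theorems~\ref{thm:lse} and
\ref{thm:mle}.

Steps 1 and 2 do not depend on the order in which $\beta$ lists the entries of
$B$. For Theorem~\ref{thm:proj} we take $\beta=\vect(B)$, and define $V$ and $\Pi$
accordingly. Then $\Pi'\vect(\Psi)=\vect\mathcal G(\Psi)$ for every $\Psi$, so
$\Pi'z\sim N(0,\Xi_1)$. From the definitions,
\[
  \gamma'V_0=0,\qquad
  VV_0=\beta_1\beta_1'\otimes(I-\alpha\alpha')+I\otimes\alpha\alpha'=V_1,\qquad
  V'(I-V_1)=0 .
\]
Hence $K_1V_0=(V'V+\gamma\gamma')V_0=V'V_1=V'$, and $L_1=K_1^{-1}V'\Pi'=V_0\Pi'$.
The two limits in \eqref{eq:lim} are therefore $V_0\Pi'z$ and $V_1\Pi'z$, which
proves Theorem~\ref{thm:proj}. \qed

\subsection{Proof of Corollary~\ref{cor:eff}}

We use the Gauss--Markov argument, with $\beta=\vect(B')$ again. The vector
$\kappa:=(\alpha',-\beta')'$ satisfies $J\kappa=0$ and $\gamma'\kappa=1$. Hence
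$K_i\kappa=\gamma$, and
\[
  L_iJ=K_i^{-1}(K_i-\gamma\gamma')=I-\kappa\gamma'
\]
does not depend on $i$. Since $\Cov(z)=M_3^{-1}$,
\[
  \Cov\bigl((L_2-L_3)z,\ L_3z\bigr)=(L_2-L_3)JK_3^{-1}=0 .
\]
Therefore $\Xi_2-\Xi_3=\Cov\bigl((L_2-L_3)z\bigr)$, which is positive
semi-definite. \qed

\end{document}
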